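\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\rd}{\mathrm{d}}

\title{The exact robust minimax risk and the price of adaptation
in a semimartingale regression model}
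\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic function is observed up to time $n$ in a semimartingale noise
whose law is restricted only through its second and fourth moments.
Konev and Pergamenshchikov found the first order asymptotics of the robust
minimax risk on a Sobolev ball. We compute this risk exactly. Once the
fourth moment bound $l_n$ exceeds a constant, the Pinsker filter is minimax
among all estimators, for every $n$. Adaptation to the unknown ball costs
an additional risk of order $l_n/n$. The Pinsker constant can be attained
adaptively up to smoothness $k$ if and only if $l_n=o(n^{1/(2k+1)})$.
\end{abstract}

\section{Introduction}\label{sec:In}

This paper deals with the estimation of a 1-periodic function
$S\in\cL_2[0,1]$ from the observations
\begin{equation}\label{model}
\rd y_t=S(t)\,\rd t+\rd\xi_t\,,\qquad 0\le t\le n\,,
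\end{equation}
where $n$ is a positive integer and $\xi$ is a semimartingale with unknown
law $Q$. Fix $\sigma^*>0$. Let $\cP_n$ be the set of laws under which
$I_n(f)=\int_0^nf\,\rd\xi$ is defined for all $f\in\cL_2[0,n]$ and
\begin{equation}\label{cov}
\E_QI_n(f)=0\,,\qquad \E_QI_n^2(f)\le\sigma^*\int_0^nf^2(t)\,\rd t\,.
\end{equation}
It contains the law $Q_0$ of $\sqrt{\sigma^*}\,w$, where $w$ is a standard
Brownian motion. For a family $\cQ_n\subset\cP_n$, the robust risk of an
estimator $\wt S$ and its maximum on a set $W$ are
\begin{equation}\label{risk}
\cR_n^*(\wt S,S)=\sup_{Q\in\cQ_n}\E_{Q,S}\|\wt S-S\|^2\,,\qquad
\cR_n^*(\wt S,W)=\sup_{S\in W}\cR_n^*(\wt S,S)\,,
\end{equation}
where $\|\cdot\|$ is the norm of $\cL_2[0,1]$.

Let $\phi_1=1$, $\phi_{2m}(t)=\sqrt2\cos(2\pi mt)$,
$\phi_{2m+1}(t)=\sqrt2\sin(2\pi mt)$ and $\theta_j=\int_0^1S\phi_j\,\rd t$.
For an integer $k\ge1$ and $r>0$, the Sobolev ball $W_r^k$ consists of the
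1-periodic, $k$ times continuously differentiable functions with
\begin{equation}\label{ball}
\sum_{i=0}^k\|S^{(i)}\|^2=\sum_{j\ge1}a_j\theta_j^2\le r\,,\qquad
a_j=a_j(k)=\sum_{i=0}^k(2\pi[j/2])^{2i}\,.
\end{equation}

Konev and Pergamenshchikov \cite{KP1,KP2} studied the risk \eqref{risk},
which originates in \cite{GP}, on a class $\cP_n^*(l_n)\subset\cP_n$.
The number $l_n$ bounds the covariance of the squared Fourier coefficients
of the noise and the inhomogeneity of their means (see
Section~\ref{sec:Or}). They let $\sigma^*=\sigma^*_n$ and assumed
\begin{equation}\label{asym}
0<\liminf_{n\to\infty}\sigma_n^*\le\limsup_{n\to\infty}\sigma_n^*<\infty\,,
\qquad l_n\to\infty\,,
\end{equation}
together with $l_n=o(n^\delta)$ for all $\delta>0$. By the main result of
\cite{KP2}, if $Q_0\in\cQ_n\subset\cP_n^*(l_n)$, then the minimax risk on
$W^k_r$ equals $(1+o(1))R^*_{k,n}\,n^{-2k/(2k+1)}$, where
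\begin{equation}\label{pinsker}
R^*_{k,n}=\big((2k+1)r\big)^{1/(2k+1)}
\left(\frac{\sigma^*k}{(k+1)\pi}\right)^{2k/(2k+1)},
\end{equation}
and a model selection procedure attains it without using $k$ or $r$.

Our aim is to sharpen both parts of this statement. For the class
$\cP_n^*(l_n)$ we replace the asymptotic formula by an identity at finite
$n$. We then construct an adaptive estimator whose risk exceeds this exact
value by $O(l_n/n)$, and prove that this order is optimal. This yields a
necessary and sufficient condition on $l_n$ for adaptive efficiency.

In Gaussian white noise, Pinsker \cite{Pi} found the minimax linear
estimator and proved that it is asymptotically minimax among all
estimators. Adaptive efficiency is due to Efroimovich and Pinsker
\cite{EP}, and refinements of the asymptotics can be found in \cite{BeLe,Al}.
In that model the linear estimator is never exactly minimax. The scalar
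problem of a bounded mean in non-Gaussian noise was studied in \cite{MR}.
The result of \cite{KP2} has been carried over to Ornstein--Uhlenbeck,
semi-Markov, L\'evy and conditionally Gaussian noises
\cite{KP3,BBP,BCP,PP}. The efficiency theorems in these papers are also of
first order.

Several of our tools are borrowed. The adaptive estimator is a version of
$Q$-aggregation \cite{DRZ,Be}, for which Bellec and Yang \cite{BY} obtained
a remainder of order $1/n$ with ordered smoothers in Gaussian noise. Here we
have to do without concentration inequalities. Proving the minimaxity of a
linear rule by means of two-point laws is an old idea of Hodges and Lehmann
\cite{HL}. On its own it gives exact minimaxity only for
$l_n$ of order $n^{k/(2k+1)}$ or larger, which is outside the setting of
\cite{KP2} and too large for adaptation. The main new ingredient is a least
favourable noise with dependent coordinates whose fourth moment functional
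is bounded uniformly in $n$.

The plan is as follows. Section~\ref{sec:Or} defines the noise classes and
the procedure, and gives an oracle inequality. The main results are stated
in Section~\ref{sec:Mr}. Section~\ref{sec:Ex} presents the type of noise
that turns out to be least favourable. Sections~\ref{sec:Up}
and~\ref{sec:Lo} contain the upper and lower bounds. The Appendix supplies
the constructions used in the lower bounds.

\section{Oracle inequality for the aggregation procedure}\label{sec:Or}

Put $\mu_j=\sqrt n\,\theta_j$ and $\xi_j=I_n(\phi_j)/\sqrt n$, so that
$$
Y_j:=\frac1{\sqrt n}\int_0^n\phi_j(t)\,\rd y_t=\mu_j+\xi_j\,.
$$
For a sequence $x$ we write $|x|^2=\sum_jx_j^2$, and $\#(x)$ is the number
of its nonzero terms. With $\wt\xi_j=\xi_j^2-\E_Q\xi_j^2$, set
\begin{align*}
\bL_1(Q)&=\min_{0\le\sigma\le\sigma^*}\ \sup_{\operatorname{card}T\le n}\
\sum_{j\in T}|\E_Q\xi_j^2-\sigma|\,,\\
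\bL_2(Q)&=\sup_{|x|\le1,\ \#(x)\le n}\E_Q\Big(\sum_jx_j\wt\xi_j\Big)^2,
\end{align*}
and
$$
\cP_n^*(l)=\{Q\in\cP_n:\ \bL_1(Q)+\bL_2(Q)\le l\}\,.
$$
Let $\cP_n^0(l)$ consist of those $Q\in\cP_n^*(l)$ which are equivalent to
$Q_0$ and give equality in \eqref{cov} for every $f$. These are laws of
continuous semimartingales with the same mean and covariance as
$\sqrt{\sigma^*}\,w$.

In \cite{KP2} the functional $\bL_1$ is centred at a prescribed variance
$\sigma(Q)$. Minimizing over $\sigma$ can only enlarge the class in the
upper bounds. It plays no role in the lower bounds, since
$\E_Q\xi_j^2=\sigma^*$ for all $j$ when $Q\in\cP_n^0(l)$.

A finitely supported sequence $\gamma$ defines the weighted least squares
estimator
$$
\wh S_\gamma=n^{-1/2}\sum_j\gamma(j)Y_j\phi_j\,.
$$
Our procedure has a single parameter, an integer $b\ge2$. Let
$$
\cU=[1/(8b^2),\,8b^2]\,,\qquad \cA=\{1,\dots,b\}\times\cU\,.
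$$
For $\alpha=(\beta,u)\in\cA$ put
\begin{equation}\label{weights}
\gamma_\alpha(j)=(1-ux_{\beta,j})_+\,,\qquad
x_{\beta,j}=\frac{\sqrt{a_j(\beta)}}{N_\beta^{\beta}}\,,\qquad
N_\beta=n^{1/(2\beta+1)}\,.
\end{equation}
Let $\wh\sigma$ be the arithmetic mean of $Y_j^2$ over $n/2<j\le n$, and let
$\wh\delta=(1/b-\wh\sigma)_+$. The cost function is
$$
J_n(\gamma)=|\gamma|_Y^2-2\sum_j\gamma(j)(Y_j^2-\wh\sigma)\,,\qquad
|\gamma|_Y^2=\sum_j\gamma^2(j)(Y_j^2+\wh\delta)\,.
$$
The term $\wh\delta$ takes care of the laws in $\cP_n^*(l)$ with small
variance. For a probability measure $\nu$ on $\cA$ write
$\gamma_\nu=\int\gamma_\alpha\,\nu(\rd\alpha)$, and define
\begin{equation}\label{proc}
\wh\nu\in\operatorname*{argmin}_\nu
\Big\{J_n(\gamma_\nu)+\int J_n(\gamma_\alpha)\,\nu(\rd\alpha)\Big\}\,,
\qquad \wh S_b^*=\wh S_{\gamma_{\wh\nu}}\,.
\end{equation}
The measures $\nu$ form a compact metrizable set, and the criterion is
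jointly continuous in $\nu$ and finitely many $Y_j$. Hence a measurable
minimizer exists. The procedure does not use $k$, $r$, $\sigma^*$ or $l$.

The next inequality is that of \cite[Proposition 3.2]{Be} (see also
\cite[Lemma 5.1]{BY}), written for our cost function.

\begin{proposition}\label{Pr.or}
Fix $\alpha_*\in\cA$ and put $\gamma_*=\gamma_{\alpha_*}$,
$\Delta_\alpha=\gamma_\alpha-\gamma_*$. Then
\begin{equation}\label{oracle}
n\|\wh S_b^*-S\|^2\le n\|\wh S_{\gamma_*}-S\|^2+\wh\delta\,|\gamma_*|^2
+\sup_{\alpha\in\cA}Z(\alpha)\,,
\end{equation}
where
$Z(\alpha)=2\sum_j\Delta_\alpha(j)(Y_j\xi_j-\wh\sigma)-\frac12|\Delta_\alpha|_Y^2$.
\end{proposition}

\begin{proof}
Write $\wh\gamma=\gamma_{\wh\nu}$. The derivative of the criterion at
$\wh\nu$ towards the point mass at $\alpha_*$ is nonnegative. Since $J_n$ is
quadratic, this derivative equals
$$
2J_n(\gamma_*)-2J_n(\wh\gamma)-|\gamma_*-\wh\gamma|_Y^2
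-\int|\gamma_\alpha-\wh\gamma|_Y^2\,\wh\nu(\rd\alpha)\,.
$$
Hence
$J_n(\wh\gamma)\le J_n(\gamma_*)-\frac12\int|\Delta_\alpha|_Y^2\,\wh\nu(\rd\alpha)$.
It remains to apply the identity
$$
n\|\wh S_\gamma-S\|^2+\wh\delta|\gamma|^2
=J_n(\gamma)+2\sum_j\gamma(j)(Y_j\xi_j-\wh\sigma)+|\mu|^2
$$
to $\wh\gamma$ and to $\gamma_*$.
\end{proof}

\section{Main results}\label{sec:Mr}

Let $\rho=rn/\sigma^*$, and let $\omega>1$ be the unique root of
$$
\sum_j\sqrt{a_j}\,(\omega-\sqrt{a_j})_+=\rho\,.
$$
Pinsker's weights and the associated risk are
\begin{equation}\label{lambda}
\lambda_j=\Big(1-\frac{\sqrt{a_j}}{\omega}\Big)_+\,,\qquad
\Lambda=\sum_j\lambda_j\,,\qquad \bR_n(k,r)=\frac{\sigma^*\Lambda}{n}\,.
\end{equation}

\begin{theorem}\label{Th.exact}
Let $\ell_k=4(2^{28}k)^k$. For all $n,k\ge1$ and $r,\sigma^*>0$, and for
every family with
$\cP_n^0(\ell_k\sigma^{*2})\subset\cQ_n\subset\cP_n$,
\begin{equation}\label{exact}
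\inf_{\wt S}\cR_n^*(\wt S,W_r^k)=\cR_n^*(\wh S_\lambda,W_r^k)=\bR_n(k,r)\,,
\end{equation}
where the infimum is over all estimators. Moreover,
\begin{equation}\label{two}
\big|\bR_n(k,r)-R_{k,n}^*\,n^{-2k/(2k+1)}\big|\le 2\sigma^*/n\,.
\end{equation}
\end{theorem}

Under \eqref{asym}, the identity \eqref{exact} therefore holds for
$\cQ_n=\cP_n^*(l_n)$ for all large $n$, however slowly $l_n$ grows.
We turn to the case of unknown $k$ and $r$.

\begin{theorem}\label{Th.up}
For each $b\ge2$ there are constants $C_b$ and $n_b$ with the following
property. If $n\ge n_b$, $k\le b$, $r,\sigma^*\in[1/b,b]$, $l\ge0$ and
$\cQ_n\subset\cP_n^*(l)$, then
\begin{equation}\label{up}
\cR_n^*(\wh S_b^*,W_r^k)\le\bR_n(k,r)+C_b\,\frac{1+l}{n}\,.
\end{equation}
\end{theorem}

The term $l/n$ is already unavoidable when there are only two candidate balls.

\begin{theorem}\label{Th.low}
Suppose that $k'<k$, or that $k'=k$ and $r'>r$. There are positive constants
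$\ve,c,t_0,\ell_0$, depending only on $k,r,k',r'$, with the following
property. Let $n\ge t_0\sigma^*$, $l\ge\ell_0\sigma^{*2}$ and
$\cQ_n\supset\cP_n^0(l)$. Then every estimator with
\begin{equation}\label{hyp}
\cR_n^*(\wt S,W_{r'}^{k'})\le(1+\ve)\,\bR_n(k',r')
\end{equation}
satisfies
\begin{equation}\label{low}
\cR_n^*(\wt S,W_r^k)\ge\bR_n(k,r)
+c\min\Big(\frac{l}{\sigma^*n}\,,\ \bR_n(k',r')\Big)\,.
\end{equation}
If $k'<k$, any $\ve>0$ may be taken, and $c,t_0,\ell_0$ then depend on it.
\end{theorem}

In the two corollaries we assume \eqref{asym} and
$\cP_n^0(l_n)\subset\cQ_n\subset\cP_n^*(l_n)$. The symbol $\asymp$ means that
the ratio of the two sides stays between positive constants for large $n$.

\begin{corollary}\label{Co.price}
Let $\cK$ be a compact subset of $\{1,2,\dots\}\times(0,\infty)$ with at least
two points, and let $k_0$ be the least value of $k$ in $\cK$. Then
$$
\inf_{\wt S}\sup_{(k,r)\in\cK}\big(\cR_n^*(\wt S,W_r^k)-\bR_n(k,r)\big)
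\asymp\frac{\min\big(l_n,\ n^{1/(2k_0+1)}\big)}{n}\,.
$$
\end{corollary}

\begin{proof}
For the upper bound use either Theorem~\ref{Th.up} or the Pinsker filter of a
ball $W^{k_0}_{\bar r}$ containing all the balls considered. For the lower
bound take $(k',r')\in\cK$ with $k'=k_0$ and $r'$ maximal, and any other
point $(k,r)\in\cK$. Either \eqref{hyp} fails or \eqref{low} holds.
\end{proof}

We call a sequence $\wt S_n$ \emph{efficient on} $W_r^k$ if
$\cR_n^*(\wt S_n,W_r^k)/\bR_n(k,r)\to1$. By \eqref{two}, this means that it
attains the Pinsker constant \eqref{pinsker}.

\begin{corollary}\label{Co.iff}
For each $k\ge1$ the following are equivalent:
\begin{enumerate}
\item[(i)] $l_n=o(n^{1/(2k+1)})$;
\item[(ii)] some sequence is efficient on all $W_r^\beta$ with $\beta\le k$, $r>0$;
\item[(iii)] some sequence is efficient on two distinct Sobolev balls, the
larger of whose smoothness indices is $k$.
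\end{enumerate}
A sequence efficient on all Sobolev balls exists if and only if
$l_n=o(n^\delta)$ for every $\delta>0$.
\end{corollary}

\begin{proof}
Under (i) use $\wh S^*_{b_n}$, where $b_n\to\infty$ so slowly that eventually
$n\ge n_{b_n}$ and $C_{b_n}(1+l_n)=o(n^{1/(2k+1)})$. This gives (ii), which
contains (iii). Under (iii), label the two balls as in Theorem~\ref{Th.low}.
The minimum in \eqref{low} must be $o(\bR_n(k,r))$. Its second entry is not,
so (i) holds. In the last assertion necessity follows from the equivalence.
For sufficiency choose $b_n$ with $C_{b_n}\le\ln n$ eventually.
\end{proof}

\begin{remark}
Theorem~\ref{Th.up} applies to every subfamily of $\cP_n^*(l_n)$. Combined
with the lower bound for $Q_0$ (\cite{Pi}, \cite[Theorem 6.1]{KP2}), it gives
adaptive efficiency for all the families treated in \cite{KP2}. The procedure
is different from theirs, and up to smoothness $k$ it requires only (i).
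Theorems~\ref{Th.exact} and~\ref{Th.low} concern families containing
$\cP_n^0(l)$. Their least favourable noise law varies with $S$, as the
definition \eqref{risk} allows. Some richness of the family is necessary.
For $\cQ_n=\{Q_0\}$ the identity \eqref{exact} is false, because projecting
$\wh S_\lambda$ onto the compact convex closure of $W_r^k$ strictly lowers its
risk at every point of that set.
\end{remark}

\begin{remark}
The constant $\ell_k$ has not been optimized, but it must grow at least
exponentially in $k$. Indeed, \eqref{exact} fails for
$\cQ_n=\cP_n^*(\ell\sigma^{*2})$ whenever $4(\ell+1)<\rho<(2\pi)^k-1$.

To see this, note that then $\omega=1+\rho<\sqrt{a_2}$ and
$\Lambda=\lambda_1$. Write $Y_1/\sqrt{\sigma^*}=X=\vt+\zeta$ for the sum of
signal and noise, so that $\vt^2\le\rho$. In units of $\sigma^*/n$ the risk of
$\wh S_\lambda$ is at most
$$
\Lambda-\lambda_1^2(1-\E\zeta^2)-(\rho-\vt^2)(\omega^{-2}-a_2^{-1})\,.
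$$
It can approach $\Lambda$ only if $\vt^2\to\rho$ and $\E\zeta^2\to1$.
Truncating $\lambda_1X$ at $\pm\sqrt\rho$ lowers the loss by at least
$\lambda_1^2(|X|-\rho^{1/2}-\rho^{-1/2})_+^2$. By H\"older's inequality,
$\E\zeta_+=\E\zeta_-\ge(\E\zeta^2)^{3/2}/(2\sqrt{\ell+1})$, and
$1/(2\sqrt{\ell+1})>\rho^{-1/2}$. So the expected gain stays bounded away from
zero in that limit.
\end{remark}

\section{Example}\label{sec:Ex}

We describe a large supply of laws in $\cP_n^0(l)$. The functions
$e_j=\phi_j/\sqrt n$ are orthonormal in $\cL_2[0,n]$. Fix $d\ge1$ and put
$$
g_j=\frac{I_n(e_j)}{\sqrt{\sigma^*}}\,,\qquad
\xi_t^\perp=\xi_t-\sqrt{\sigma^*}\sum_{j=1}^dg_j\int_0^te_j(s)\,\rd s\,.
$$
Under $Q_0$ the vector $g=(g_1,\dots,g_d)$ has the standard normal density
$\varphi_d$ and is independent of $\xi^\perp$. For a positive probability
density $f$ on $\bbr^d$ define
\begin{equation}\label{Qf}
\rd Q_f=\frac{f(g)}{\varphi_d(g)}\,\rd Q_0\,.
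\end{equation}
This law is equivalent to $Q_0$. By Girsanov's theorem $\xi$ remains a
continuous semimartingale, with the same stochastic integrals.

Under $Q_f$ the vector $g$ has density $f$. The process $\xi^\perp$ and the
integrals $I_n(h)$ with $h\perp e_1,\dots,e_d$ keep their Gaussian law and
remain independent of $g$. Suppose that $\ell\ge2$ and that, under $f$,
\begin{equation}\label{mom}
\E g=0\,,\qquad \E gg^\top=\mathrm I\,,\qquad
\Var\Big(\sum_jx_jg_j^2\Big)\le\ell|x|^2\quad\text{for all }x\in\bbr^d\,.
\end{equation}
Then \eqref{cov} holds with equality and $\bL_1(Q_f)=0$. As the square of a
standard normal variable has variance 2, we also have
$\bL_2(Q_f)\le\ell\sigma^{*2}$. Thus $Q_f\in\cP_n^0(\ell\sigma^{*2})$.

This lets us work with finite-dimensional models. Let $(\vt,X)$ be a pair of
random vectors in $\bbr^d$ taking finitely many values, and let $\zeta=X-\vt$.
We call the pair \emph{$\ell$-admissible} if each conditional law of $\zeta$
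given $\vt$ satisfies \eqref{mom}. We call an admissible pair \emph{linear with
variances $(s_j)$} if
$$
\E\vt_j^2=s_j\,,\qquad \E(\vt_j\mid X)=\frac{s_j}{1+s_j}X_j\,,\qquad 1\le j\le d\,.
$$
For such a pair $\E X_j^2=1+s_j$, and therefore
\begin{equation}\label{bayes}
\E|\vt-\E(\vt\mid X)|^2=\sum_j\frac{s_j}{1+s_j}\,.
\end{equation}
Both properties are preserved, with the same $\ell$, when independent pairs
are concatenated.

The simplest instance is the \emph{two-point pair} with variance $s\ge0$:
\begin{equation}\label{twopoint}
\vt=\sqrt s\,\eta\,,\qquad X=\sqrt{1+s}\,\eta\tau\,,
\end{equation}
where $\eta,\tau$ are independent signs with $\E\eta=0$ and
$\E\tau=\sqrt{s/(1+s)}$. Here $\E(\zeta\mid\vt)=0$ and
$\zeta^2=1-2\vt\zeta$, so the pair is $4s$-admissible. It is linear because
$\eta\tau$ is independent of $\tau$. The largest variance needed below is
$\omega-1\asymp n^{k/(2k+1)}$. Hence two-point pairs alone cannot prove
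Theorem~\ref{Th.exact}.

\section{Upper bound}\label{sec:Up}

\subsection{Known smoothness}\label{sec:known}

The computation in this subsection is Pinsker's \cite{Pi}. The definition of
$\omega$ reads $\rho/\omega^2=\sum_j\lambda_j(1-\lambda_j)$. Since
$(1-\lambda_j)^2\le a_j/\omega^2$, for $S\in W_r^k$ and $Q\in\cP_n$ we have
\begin{align}
n\,\E_{Q,S}\|\wh S_\lambda-S\|^2
&\le\sum_j(1-\lambda_j)^2\mu_j^2+\sigma^*\sum_j\lambda_j^2\notag\\
&\le\sigma^*\Big(\frac\rho{\omega^2}+\sum_j\lambda_j^2\Big)=\sigma^*\Lambda\,.
\label{lin}
\end{align}
This is the upper bound in \eqref{exact}.

To prove \eqref{two}, note first that \eqref{ball} implies
\begin{equation}\label{aj}
\max\big(j,\pi(j-1)\big)^k\le\sqrt{a_j}\le\big(\pi(j+1)\big)^k\le(2\pi j)^k\,.
\end{equation}
The convex function $u\mapsto\rho u^2+\sum_j(1-u\sqrt{a_j})_+^2$, $u>0$, has
zero derivative at $1/\omega$, so its minimum is $\Lambda$. By \eqref{aj} and
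monotonicity, the sum differs by at most 2 from
$$
\int_0^\infty\big(1-u(\pi x)^k\big)_+^2\,\rd x
=\frac{2k^2\,u^{-1/k}}{\pi(k+1)(2k+1)}\,.
$$
With the integral in place of the sum, the minimum equals
$$
\big((2k+1)\rho\big)^{1/(2k+1)}\Big(\frac{k}{(k+1)\pi}\Big)^{2k/(2k+1)}.
$$
Multiplying by $\sigma^*/n$ gives \eqref{two}.

From now on $d=\#(\lambda)$ and $z=\omega^{1/k}/\pi$. For fixed $k$ and
$\rho\to\infty$, \eqref{aj} and Riemann sums give
\begin{equation}\label{riemann}
d\sim z\,,\qquad \Lambda\sim\frac{kz}{k+1}\,,\qquad
\frac\rho{\omega^2}\sim\frac\Lambda{2k+1}\,.
\end{equation}

\subsection{Unknown smoothness}

\begin{proof}[Proof of Theorem~\ref{Th.up}]
Throughout, the positive constants $c,C$ and the meaning of ``large $n$''
depend only on $b$. Fix $S\in W_r^k$ and $Q\in\cP_n^*(l)$, and let
$\sigma\le\sigma^*$ attain the minimum in $\bL_1(Q)$. Write $N=N_k$ and
$x_j=x_{k,j}$. Then
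\begin{equation}\label{energy}
\sum_jx_j^2\mu_j^2\le rN\,.
\end{equation}
By \eqref{aj}, $(j/N_\beta)^\beta\le x_{\beta,j}\le(2\pi j/N_\beta)^\beta$.
Hence, for all $(\beta,u)\in\cA$,
\begin{equation}\label{support}
\gamma_{\beta,u}(j)\ge\tfrac12\ \text{ for }j\le cN_\beta\,,\qquad
\gamma_{\beta,u}(j)=0\ \text{ for }j>CN_\beta\,.
\end{equation}
In particular, for large $n$ all weights are supported on
$j\le Cn^{1/3}\le n$. For nonrandom sequences $p,q$ supported on $j\le n$ we
shall use
\begin{equation}\label{second}
\E\Big(\sum_jp_j\mu_j\xi_j+\sum_jq_j\wt\xi_j\Big)^2
\le2\sigma^*\sum_jp_j^2\mu_j^2+2l\,|q|^2\,.
\end{equation}

\medskip\noindent\emph{Step 1. The reference weights.}
We have $\lambda=\gamma_{k,u_0}$ with $u_0=N^k/\omega$. By \eqref{riemann},
$$
u_0\sim\Big(\frac{\pi(k+1)(2k+1)r}{k\sigma^*}\Big)^{-k/(2k+1)}.
$$
The expression in brackets lies in $[6\pi b^{-2},6\pi b^3]$, so
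$u_0\in[1/(4b^2),4b^2]$ for large $n$. We move $u_0$ slightly, to a point
where the signal has little energy near the cut-off. Put
$$
R(u)=\sum_j\min(1,ux_j)^2\mu_j^2+\sigma^*\sum_j(1-ux_j)_+^2\,.
$$
By \eqref{lin}, $0<R(u_0)\le n\bR_n(k,r)\le CN$. Let $u_*$ minimize
$$
R(u)+16R(u_0)(u/u_0-1)^2
$$
over $[u_0/2,3u_0/2]\subset\cU$. Then $|u_*-u_0|\le u_0/4$ and
$R(u_*)\le n\bR_n(k,r)$. We apply Proposition~\ref{Pr.or} with
$\alpha_*=(k,u_*)$.

For $u\in\cU$, $u\ne u_*$, let $T(u)$ be the set of $j$ for which $1/x_j$ lies
in the closed interval with endpoints $u$ and $u_*$. We claim that
\begin{equation}\label{kink}
\sum_{j\in T(u)}(\mu_j^2+1)\le C\big(N|u-u_*|+1\big)\,.
\end{equation}
By \eqref{aj}, each $j\in T(u)$ is within distance 1 of the interval with
endpoints $Nu^{-1/k}/\pi$ and $Nu_*^{-1/k}/\pi$. This bounds the cardinality
of $T(u)$.

To bound the sum of the $\mu_j^2$, take $0<w\le u_0/4$ and let
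$\nabla f=f(u_*+w)+f(u_*-w)-2f(u_*)$. The penalized criterion has
$\nabla\ge0$. The penalty and the second sum in $R$ each have
$\nabla\le CNw^2$. Further,
$$
\min(1,ux)^2=u^2x^2-2(ux-1)_+-(ux-1)_+^2\,,
$$
and $(ux-1)_+^2$ is convex in $u$. Therefore
$$
\nabla\min(1,ux)^2\le2w^2x^2-2x\big(w-|u_*-1/x|\big)_+\,.
$$
Together with \eqref{energy} this yields
$$
\sum_jx_j\mu_j^2\big(w-|u_*-1/x_j|\big)_+\le CNw^2\,.
$$
On $T(u)$ we have $c\le x_j\le C$. If $|u-u_*|\le u_0/8$, the choice
$w=2|u-u_*|$ proves \eqref{kink}. Otherwise \eqref{kink} follows from
\eqref{energy}.

\medskip\noindent\emph{Step 2. The variance estimate.}
The difference $\wh\sigma-\sigma$ is the mean over $n/2<j\le n$ of
$$
\mu_j^2+2\mu_j\xi_j+\wt\xi_j+(\E\xi_j^2-\sigma)\,.
$$
Here $\sum_{j>n/2}\mu_j^2\le4r/n$, and the mean of the last term is at most
$\min(2l/n,b)$ in absolute value. By \eqref{second},
\begin{equation}\label{sigma}
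\E(\wh\sigma-\sigma)^2\le C(1+l)/n\,.
\end{equation}
Since
$\sigma+\wh\delta\le\max(\sigma,1/b)+|\wh\sigma-\sigma|\le\sigma^*+|\wh\sigma-\sigma|$,
it follows that
\begin{align}
\E\big(n\|\wh S_{\gamma_*}-S\|^2+\wh\delta|\gamma_*|^2\big)
&\le R(u_*)+l+Cn^{1/3}\,\E|\wh\sigma-\sigma|\notag\\
&\le n\bR_n(k,r)+C(1+l)\,.\label{main}
\end{align}

\medskip\noindent\emph{Step 3. Decomposition of $Z$.}
Write $\Delta_j=\Delta_\alpha(j)\in[-1,1]$. Substituting $Y_j=\mu_j+\xi_j$ gives
\begin{align*}
Z(\alpha)={}&\sum_j(2\Delta_j-\Delta_j^2)\mu_j\xi_j
+\sum_j\big(2\Delta_j-\tfrac12\Delta_j^2\big)(\xi_j^2-\wh\sigma)\\
&-\tfrac12\sum_j\Delta_j^2(\mu_j^2+\wh\sigma+\wh\delta)\,.
\end{align*}
Put
\begin{align*}
F(\alpha)&=\sum_j(2\Delta_j-\Delta_j^2)\mu_j\xi_j
+\sum_j\big(2\Delta_j-\tfrac12\Delta_j^2\big)\wt\xi_j\,,\\
V(\alpha)&=\sum_j\Delta_j^2(\mu_j^2+1)\,.
\end{align*}
We have $\wh\sigma+\wh\delta\ge1/b$ and
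$\frac52|\wh\sigma-\sigma|\sum_j|\Delta_j|\le|\Delta|^2/(4b)+Cn^{1/3}(\wh\sigma-\sigma)^2$.
Hence
$$
Z(\alpha)\le F(\alpha)-\frac{V(\alpha)}{4b}+\frac52\,l+Cn^{1/3}(\wh\sigma-\sigma)^2\,.
$$
In view of \eqref{oracle}, \eqref{sigma} and \eqref{main}, it remains to
show, for each $\beta\le b$, that
\begin{equation}\label{goal}
\E\sup_{u\in\cU}\Big(F(\beta,u)-\frac{V(\beta,u)}{4b}\Big)\le C(1+l)\,.
\end{equation}
Fix $\beta$ and omit it from $F$ and $V$. The function $F$ is continuous and
piecewise polynomial in $u$, with right derivative
\begin{equation}\label{der}
\dot F(u)=-\sum_jx_{\beta,j}\,\mathbf 1_{\{ux_{\beta,j}<1\}}
\big((2-2\Delta_j)\mu_j\xi_j+(2-\Delta_j)\wt\xi_j\big)\,.
\end{equation}

\medskip\noindent\emph{Step 4. The case $\beta=k$.}
Here $F(u_*)=0$, and \eqref{energy}--\eqref{second} give
$\E\dot F^2(u_*)\le C(1+l)N$. Compare \eqref{der} at $u$ and at $u_*$. Where
both indicators equal one, $|\Delta_j|\le C|u-u_*|$. Where they differ,
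$j\in T(u)$. Thus \eqref{energy}--\eqref{kink} imply
$$
\E\big(\dot F(u)-\dot F(u_*)\big)^2\le C(1+l)\big(N|u-u_*|+1\big)\,.
$$
Consequently the random variable
$$
\Psi=|\dot F(u_*)|+\Big(\int_\cU
\frac{(\dot F(u)-\dot F(u_*))^2}{|u-u_*|+1/N}\,\rd u\Big)^{1/2}
$$
satisfies $\E\Psi^2\le C(1+l)N$. By the Cauchy--Schwarz inequality,
$$
|F(u)|\le\Psi\,\big(|u-u_*|+1/N\big)\,,\qquad u\in\cU\,.
$$
On the other hand, by \eqref{support},
$$
V(u)\ge(u-u_*)^2\sum_{j\le cN}x_j^2\ge cN(u-u_*)^2
$$
for large $n$. The supremum in \eqref{goal} is therefore at most
$(C\Psi^2+\Psi)/N$, and \eqref{goal} follows.

\medskip\noindent\emph{Step 5. The case $\beta\ne k$.}
Put $\bar N=\max(N,N_\beta)$ and $B=\sum_j\min(1,x_{\beta,j})^2\mu_j^2$.
Since $\Delta_j=\min(1,u_*x_j)-\min(1,ux_{\beta,j})$, the bound
\eqref{energy} gives
$$
cB-CN\le\sum_j\Delta_j^2\mu_j^2\le C(B+N)\,.
$$
As $\min(N,N_\beta)=o(\bar N)$, \eqref{support} gives
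$c\bar N\le|\Delta|^2\le C\bar N$ for large $n$. Hence
$V(u)\ge c(B+\bar N)$ on $\cU$. In \eqref{der} we have
$x_{\beta,j}\mathbf 1_{\{ux_{\beta,j}<1\}}\le C\min(1,x_{\beta,j})$, so by
\eqref{second}
$$
\E\sup_{\cU}F^2\le C\int_\cU\E\big(F^2(u)+\dot F^2(u)\big)\,\rd u
\le C(1+l)(B+\bar N)\,.
$$
Now \eqref{goal} follows from $F-V/(4b)\le bF^2/V$.
\end{proof}

\section{Lower bound}\label{sec:Lo}

For $1\le j\le d$ put
$$
v_j=\omega/\sqrt{a_j}\,,\qquad s_j=v_j-1\,.
$$
Then $\lambda_j=s_j/v_j$ and $\sum_{j\le d}a_js_j=\rho$. We need a linear pair
with these variances whose signal lies in the ellipsoid almost surely, and not
merely on average.

When $s_j$ is large, we keep the noise bounded by letting $\vt_j^2$ fluctuate.
The fluctuation is cancelled exactly by a group of coordinates with moderate
variances. Their noise is coupled to that of the $j$th coordinate in such a
way that the posterior mean stays linear. One such group is built in
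Proposition~\ref{Pr.group}. Here we assemble the groups.

\begin{theorem}\label{Th.pair}
For every $k\ge1$ and $\rho>0$ there is an $\ell_k$-admissible linear pair in
$\bbr^d$ with variances $s_1,\dots,s_d$ such that, almost surely,
\begin{equation}\label{onboundary}
\sum_{j=1}^da_j\vt_j^2=\rho\,,\qquad \max_{j\le d}a_j\vt_j^2\le\omega^2\,.
\end{equation}
\end{theorem}

\begin{proof}
Let $M=2^{24}$ and $U=(16kM)^k=\ell_k/4$. The indices with $v_j>U$ are
$1,\dots,L$ for some $L\ge0$. If $L\ge1$, then \eqref{aj} gives
$L^k\le\sqrt{a_L}<\omega/U$, that is, $z>16kML/\pi$. Again by \eqref{aj},
$$
2\le v_j\le4\qquad\text{whenever}\qquad z4^{-1/k}+1\le j\le z2^{-1/k}-1\,.
$$
Since $2^{-1/k}(1-2^{-1/k})\ge1/(4k)$, the number of such $j$ is at least
$$
z/(4k)-3\ge 4ML/\pi-3\ge ML\,.
$$
So we can form $L$ disjoint groups, each consisting of one index $j\le L$ and
$M$ indices with $2\le v_j\le4$.

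On each group take the pair of Proposition~\ref{Pr.group}, which is
$2^{28}$-admissible. At each remaining index take the two-point pair with
variance $s_j\le U$, which is $4U$-admissible. Let all these pairs be
independent. Their concatenation is $\ell_k$-admissible and linear. It
satisfies $|\vt_j|\le v_j$ and
$\sum_j\vt_j^2/v_j^2=\sum_js_j/v_j^2$. Since $a_j=\omega^2/v_j^2$, this is
\eqref{onboundary}.
\end{proof}

For a finite vector $x$ write $S_x=\sqrt{\sigma^*/n}\,\sum_jx_j\phi_j$.

\begin{proof}[Proof of Theorem~\ref{Th.exact}]
For the pair of Theorem~\ref{Th.pair}, the trigonometric polynomial $S_\vt$
belongs to $W_r^k$ almost surely. By Proposition~\ref{Pr.red} and
\eqref{bayes}, every estimator satisfies
$$
\cR_n^*(\wt S,W_r^k)\ge\E\,\cR_n^*(\wt S,S_\vt)
\ge\frac{\sigma^*}n\sum_j\lambda_j=\bR_n(k,r)\,.
$$
The matching upper bound and \eqref{two} were proved in
Section~\ref{sec:known}.
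\end{proof}

The proof of Theorem~\ref{Th.low} plays the risks on two sets against each
other, in the spirit of the constrained risk inequality of \cite{BL}. With a
small probability, the noise will imitate a signal from the larger ball.

\begin{proof}[Proof of Theorem~\ref{Th.low}]
Put $t=n/\sigma^*$. Primes refer to the ball $W^{k'}_{r'}$. Let
$(\vt_j,X_j)_{j\le d}$ be the pair of Theorem~\ref{Th.pair} for $W_r^k$.

\medskip\noindent\emph{Step 1. An additional block of frequencies.}
We find $\ve>0$ and, for all large $t$, a set $T$ of $m$ indices greater than
$d$ and a number $h>0$ such that
\begin{gather}
\sum_{j\le d}a_j'\vt_j^2+h\sum_{j\in T}a_j'\le r't\quad\text{a.s.}\,,\label{ca}\\
h\le C\,,\qquad m\le C\Lambda'\,,\qquad
\Lambda+\frac{mh}{1+\ve}\ge(1+2\ve)\Lambda'\,.\label{cb}
\end{gather}
Here $C$ does not depend on $t$. Below, $\delta>0$ is a small constant.

If $k'=k$, take
$$
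m=[\delta d]\,,\qquad T=\{d+1,\dots,d+m\}\,,\qquad h=\frac{(r'-r)t}{m\,a_{d+m}}\,.
$$
Then \eqref{ca} follows from \eqref{onboundary}. By \eqref{aj},
\eqref{riemann} and \eqref{two}, as $t\to\infty$,
$$
\frac{mh}\Lambda\to\frac{r'/r-1}{(2k+1)(1+\delta)^{2k}}\,,\qquad
\frac{\Lambda'}\Lambda\to\Big(\frac{r'}r\Big)^{1/(2k+1)}.
$$
Since $1+(x-1)/(2k+1)>x^{1/(2k+1)}$ for $x>1$, \eqref{cb} holds if $\delta$
and $\ve$ are small enough.

If $k'<k$, let $\ve>0$ be arbitrary and take
$$
m=[\delta\Lambda']\,,\qquad T=\{m+1,\dots,2m\}\,,\qquad h=\frac{r't}{2m\,a'_{2m}}\,.
$$
Then $d=o(m)$. By \eqref{onboundary} and \eqref{aj}, the first sum in
\eqref{ca} is at most $\omega^2\sum_ja_j'/a_j=O(\omega^2)=o(t)$. So \eqref{ca}
holds for large $t$. Moreover $mh/\Lambda'\to c'\delta^{-2k'}$, where $c'>0$
depends only on $k'$. Hence \eqref{cb} holds if $\delta$ is small enough.

\medskip\noindent\emph{Step 2. Extension of the pair.}
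Let $\ell=l/\sigma^{*2}$ and $\ell_0=\max(\ell_k,4C)$. Put
$$
p=\min\Big(\frac1{2+2h}\,,\ \frac\ell{2mh^2}\Big)\,,\qquad q=\ve p\,.
$$
Independently of the first $d$ coordinates, draw $\iota\in\{0,1\}$ with
$\mathbf P(\iota=1)=q/(1+q)$, and define the coordinates in $T$ as follows.
\begin{itemize}
\item If $\iota=1$, they are independent two-point pairs with variance $h$.
\item If $\iota=0$, then $\vt_j=0$ and $X_j=\sqrt\Upsilon\,\eta_j$. The
$\eta_j$ are independent symmetric signs. The variable $\Upsilon$ is
independent of them, and equals $1+h$ with probability $p$ and
$1-ph/(1-p)>0$ otherwise.
\end{itemize}
At the indices between $d$ and $T$, if there are any, put independent
two-point pairs with variance 0.

The label $\iota$ is a function of $\vt$. We have $\E\Upsilon=1$ and
$\Var\Upsilon=ph^2/(1-p)\le2ph^2$. So, given $\iota=0$, the noise on $T$ is
centred, has identity covariance, and
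$$
\Var\Big(\sum_{j\in T}x_j\zeta_j^2\Big)\le2pmh^2|x|^2\le\ell|x|^2\,.
$$
Given $\iota=1$ the same holds because $4h\le\ell$. Thus the extended pair is
$\ell$-admissible. Also $S_\vt\in W_r^k$ when $\iota=0$, and
$S_\vt\in W_{r'}^{k'}$ when $\iota=1$, by \eqref{ca}.

\medskip\noindent\emph{Step 3. The Bayes risk.}
The event that $X_j^2=1+h$ for all $j\in T$ has probability $(p+q)/(1+q)$. On
this event the signs of $(X_j)_{j\in T}$ are uniformly distributed under both
labels. Hence, for $j\in T$,
$$
\E(\vt_j\mid X)=\frac q{p+q}\,\frac h{1+h}\,X_j
$$
on this event, and $\E(\vt_j\mid X)=0$ off it. It follows that
$$
\E\big(\vt_j-\E(\vt_j\mid X)\big)^2
\ge\frac{qh}{1+q}\Big(1-\frac q{p+q}\Big)=\frac{qh}{(1+q)(1+\ve)}\,.
$$
The first $d$ coordinates contribute $\Lambda$. By Proposition~\ref{Pr.red}
and \eqref{cb},
\begin{align*}
t\,\cR_n^*(\wt S,W_r^k)+qt\,\cR_n^*(\wt S,W_{r'}^{k'})
&\ge(1+q)\Lambda+\frac{qmh}{1+\ve}\\
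&\ge\Lambda+q(1+2\ve)\Lambda'\,.
\end{align*}
Under \eqref{hyp} this gives
$t\,\cR_n^*(\wt S,W_r^k)\ge\Lambda+\ve^2p\Lambda'$. Finally,
$p\Lambda'\ge c\min(\Lambda',\ell)$ by \eqref{cb}. Dividing by $t$ we obtain
\eqref{low}.
\end{proof}

\section{Appendix}\label{sec:A}
\setcounter{equation}{0}\setcounter{theorem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Linear pairs with bounded noise}

We first treat one coordinate with a large variance. The auxiliary variable
$D$ will serve to couple it to the other coordinates of its group.

\begin{proposition}\label{Pr.one}
Let $v=1+s\ge8$ and $\lambda=s/v$. There are random variables $\vt,X,D$ with
finitely many values such that, with
$$
\zeta=X-\vt\,,\qquad A=\frac{\vt^2-s}{v^2}\,,\qquad B=\frac{X^2-v}{v^2}\,,
$$
one has $\E\vt^2=s$ and
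\begin{gather}
\E(\zeta\mid\vt)=0\,,\quad \E(\zeta^2\mid\vt)=1\,,\quad
\E(D\mid\vt)=\E(D\zeta\mid\vt)=0\,,\label{A1}\\
\E(\vt\mid X)=\lambda X\,,\quad \E(A\mid X)=\lambda^2B\,,\quad
\E(D\mid X)=B\,,\label{A2}\\
|\vt|\le v\,,\quad |A|\le1\,,\quad |B|\le1\,,\quad |\zeta|\le8\,,\quad
|D|\le64\,.\label{A3}
\end{gather}
\end{proposition}

\begin{proof}
Put $K=\lceil v\rceil$, $\kappa=\sqrt\lambda$ and $p=(1-\kappa)/2$. Then
$p\le(1-\lambda)/2=1/(2v)$, so $Kp\le1$. The numbers $c_j=\binom Kjp^j$
therefore satisfy $(j+1)c_{j+1}\le c_j$, and
$$
1-c_1+c_2-c_3\,,\qquad c_1-2c_2+3c_3\,,\qquad c_2-3c_3\,,\qquad c_3
$$
are nonnegative with sum one. Choose a random set $T\subset\{1,\dots,K\}$
which has size $0,1,2,3$ with these probabilities and is uniform given its
size. Then $\E\binom{\operatorname{card}T}{j}=c_j$ for $j\le3$. Hence any
$j\le3$ given indices all belong to $T$ with probability $p^j$.

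Let $\tau_i=-1$ for $i\in T$ and $\tau_i=1$ otherwise. Any three of the
$\tau_i$ are independent, and $\E\tau_i=\kappa$. Let $\eta_1,\dots,\eta_K$ be
independent symmetric signs, independent of $\tau$, and let
$\eta_i'=\eta_i\tau_i$. The vector $\eta'$ is also independent of $\tau$. Put
$$
\psi_i=\eta_i(\tau_i-\kappa)=\eta_i'(1-\kappa\tau_i)
$$
and
$$
\vt=\sqrt{\frac sK}\sum_i\eta_i\,,\qquad
X=\sqrt{\frac vK}\sum_i\eta_i'\,,\qquad
D=\frac vK\sum_{i\ne j}\psi_i\psi_j\,.
$$
Then $\E\vt^2=s$ and $\zeta=\sqrt{v/K}\sum_i\psi_i$.

Given $\eta$, the $\psi_i$ are centred, have variance $1-\kappa^2=1/v$, and
any three of them are independent. In each product $\psi_i\psi_j\psi_m$ with
$i\ne j$ some index occurs exactly once. This proves \eqref{A1}.

Given $\eta'$, we have for $i\ne j$
$$
\E(\eta_i\mid\eta')=\kappa\eta_i'\,,\quad
\E(\eta_i\eta_j\mid\eta')=\lambda\eta_i'\eta_j'\,,\quad
\E(\psi_i\psi_j\mid\eta')=v^{-2}\eta_i'\eta_j'\,.
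$$
This proves \eqref{A2}, because
$$
\vt^2-s=\frac sK\sum_{i\ne j}\eta_i\eta_j\,,\qquad
X^2-v=\frac vK\sum_{i\ne j}\eta_i'\eta_j'\,.
$$
These two formulas and $K-1\le v$ also give $|A|,|B|\le1$. Next,
$\vt^2\le sK\le v^2$. Finally
$\sum_i|\psi_i|\le2\operatorname{card}T+2pK\le8$, which bounds $\zeta$ and $D$.
\end{proof}

\begin{proposition}\label{Pr.group}
Let $M=2^{24}$, $v_0\ge8$, $v_1,\dots,v_M\in[2,4]$ and $s_i=v_i-1$. There is a
$2^{28}$-admissible linear pair in $\bbr^{M+1}$ with variances
$s_0,\dots,s_M$ such that $|\vt_i|\le v_i$ for all $i$ and
\begin{equation}\label{A4}
\sum_{i=0}^M\frac{\vt_i^2}{v_i^2}=\sum_{i=0}^M\frac{s_i}{v_i^2}\quad\text{a.s.}
\end{equation}
\end{proposition}

\begin{proof}
Write $\lambda_i=s_i/v_i$. Take $\vt_0,X_0,\zeta_0,A,B,D$ from
Proposition~\ref{Pr.one} with $v=v_0$. Independently, let
$(\epsilon_1,\dots,\epsilon_M)$ be uniform on the sign vectors with zero sum,
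and put $\chi_i=1+\sqrt{M-1}\,\epsilon_i$. Since
$\E\epsilon_i\epsilon_j=-1/(M-1)$ for $i\neq j$,
\begin{equation}\label{A5}
\E\chi_i=1\,,\qquad \E\chi_i\chi_j=0\quad(i\ne j)\,,\qquad |\chi_i|\le2\sqrt M\,.
\end{equation}
For $1\le i\le M$ define
$$
G_i=s_i-\frac{v_i^2}MA\,,\qquad H_i=v_i-\frac{v_i^2}MB\,,\qquad
m_i=\frac{v_i^2}M(\lambda_0^2-\lambda_i)D\chi_i\,.
$$
Thus $G_i$ is a function of $\vt_0$, and $H_i$ is a function of $X_0$. By
\eqref{A1}, $\E(B\mid\vt_0)=A$. Together with \eqref{A2} and \eqref{A5} this
gives
\begin{equation}\label{A6}
\E(H_i\mid\vt_0)=G_i+1\,,\qquad \E(G_i+m_i\mid X_0)=\lambda_iH_i\,.
\end{equation}

We have $\lambda_0^2\ge3/4\ge\lambda_i$, so
$0\le\lambda_0^2-\lambda_i\le1/v_i$. By \eqref{A3} and \eqref{A5},
$$
|m_i|\le512/\sqrt M=1/8\,,\qquad 1/2\le G_i\le v_i\,,\qquad H_i-G_i\ge1/2\,.
$$
Hence $2|m_i|+m_i^2/G_i\le H_i-G_i$, and so $(G_i+m_i)^2\le G_iH_i$.

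Let $\cG$ be the $\sigma$-field generated by $\vt_0,X_0,D,\chi$. By the last
inequality we can choose signs $\tau_1,\dots,\tau_M$, conditionally independent
given $\cG$, with
$$
\E(\tau_i\mid\cG)=\frac{G_i+m_i}{\sqrt{G_iH_i}}\,.
$$
Let $\eta_1,\dots,\eta_M$ be new independent symmetric signs, independent of
$(\cG,\tau)$, and put $\eta_i'=\eta_i\tau_i$. Define
$$
\vt_i=\sqrt{G_i}\,\eta_i\,,\qquad X_i=\sqrt{H_i}\,\eta_i'\,,\qquad 1\le i\le M\,.
$$
Then $|\vt_i|\le v_i$, $\E\vt_i^2=s_i$, and \eqref{A4} follows from the
definitions of $A$ and $G_i$.

\medskip\noindent\emph{Admissibility.}
Conditioning on $\vt$ is the same as conditioning on $(\vt_0,\eta)$. Given
$(\cG,\eta)$, the variables $\zeta_i=X_i-\vt_i$, $1\le i\le M$, are independent,
with means $\eta_im_i/\sqrt{G_i}$. By \eqref{A1} and \eqref{A5},
$$
\E(m_i\mid\vt_0)=\E(m_i\zeta_0\mid\vt_0)=\E(m_im_j\mid\vt_0)=0\,,\qquad i\ne j\,.
$$
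So $\zeta_0,\dots,\zeta_M$ are centred and uncorrelated given $\vt$. Their
conditional variances equal 1, by \eqref{A1} and the first identity in
\eqref{A6}. Moreover $\zeta_0^2\le64$, and $\zeta_i^2\le2(G_i+H_i)\le15$ for
$i\ge1$. Therefore
$$
\Var\Big(\sum_ix_i\zeta_i^2\Bigm|\vt\Big)
\le|x|^2\sum_i\E(\zeta_i^4\mid\vt)\le(64+15M)|x|^2\le2^{28}|x|^2\,.
$$

\medskip\noindent\emph{Linearity.}
Conditioning on $X$ is the same as conditioning on $(X_0,\eta')$, and $\eta'$
is independent of $(\cG,\tau)$. Hence
$\E(\vt_0\mid X)=\E(\vt_0\mid X_0)=\lambda_0X_0$. For $i\ge1$, the second
identity in \eqref{A6} gives
$$
\E(\vt_i\mid X)=\eta_i'\,\E\big(\sqrt{G_i}\,\tau_i\mid X_0\big)
=\frac{\eta_i'}{\sqrt{H_i}}\,\E(G_i+m_i\mid X_0)=\lambda_iX_i\,.
$$
This completes the proof.
\end{proof}

\subsection{From admissible pairs to the regression model}

\begin{proposition}\label{Pr.red}
Let $(\vt,X)$ be an $\ell$-admissible pair of any dimension, with $\ell\ge2$,
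and let $\cQ_n\supset\cP_n^0(\ell\sigma^{*2})$. Then every estimator satisfies
$$
\E\,\cR_n^*(\wt S,S_\vt)\ge\frac{\sigma^*}n\,\E|\vt-\E(\vt\mid X)|^2\,.
$$
\end{proposition}

\begin{proof}
Let $\Gamma$ be a standard normal vector independent of the pair. For
$0<\ve<1$ put $g=\sqrt{1-\ve^2}\,\zeta+\ve\Gamma$. Given $\vt$, this vector has
a positive density $f_\vt$, mean zero and identity covariance. Also
\begin{align*}
\Var\Big(\sum_jx_jg_j^2\Bigm|\vt\Big)
={}&(1-\ve^2)^2\,\Var\Big(\sum_jx_j\zeta_j^2\Bigm|\vt\Big)\\
&+2\big(1-(1-\ve^2)^2\big)|x|^2\ \le\ \ell|x|^2\,.
\end{align*}
By Section~\ref{sec:Ex}, $Q_{f_\vt}\in\cQ_n$ for each value of $\vt$.

Draw $\vt$, and observe \eqref{model} with signal $S_\vt$ and noise law
$Q_{f_\vt}$. Then
$$
y_t=\sqrt{\sigma^*}\sum_j(\vt_j+g_j)\int_0^te_j(s)\,\rd s+\xi_t^\perp\,,
$$
where $\xi^\perp$ is independent of $(\vt,g)$. So the posterior mean of $\vt$
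is a function $\Phi_\ve(\vt+g)$, with values in the convex hull of the finite
range of $\vt$. By Bessel's inequality,
$$
\E\,\cR_n^*(\wt S,S_\vt)\ge\frac{\sigma^*}n\,\E|\vt-\Phi_\ve(\vt+g)|^2\,.
$$
Given $(\vt,X)$, the vectors $\vt+g$ and $X+\ve\Gamma$ are Gaussian with
covariance $\ve^2\mathrm I$, and their means differ by at most $\ve^2|\zeta|$.
Their laws are therefore within $\ve|\zeta|$ in total variation. Since
$\zeta$ and the loss are bounded uniformly in $\ve$,
\begin{align*}
\E|\vt-\Phi_\ve(\vt+g)|^2&=\E|\vt-\Phi_\ve(X+\ve\Gamma)|^2+O(\ve)\\
&\ge\E|\vt-\E(\vt\mid X)|^2+O(\ve)\,.
\end{align*}
Letting $\ve\to0$, with $n$ and the pair fixed, completes the proof.
\end{proof}

\end{document}
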